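# Root-$n$ Black-box Estimation of the Relative DP-Spectrum at Most Values of $\varepsilon$

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Lu, Magdon-Ismail, Wei and Zikas estimate the privacy parameter $\delta$ of a black-box mechanism over $m$ pairs of neighboring databases. For outputs in $\mathbb R^d$, their main theorem states accuracy $O(c_d\sqrt{\ln(m/\beta)/n})$ from $n$ samples per pair, with $c_d$ exponential in $d$. Its proof applies only beyond an unquantified sample size that depends on the mechanism and on the accuracy.

We determine the finite-sample cost of this task, up to logarithmic factors, for mechanisms with $s$-Hölder output densities. Our estimator returns a confidence band for $\delta(\varepsilon)$ that is valid for all $\varepsilon\le\ln\Lambda$ at once. The band has width at most $\alpha$ outside a set of $\varepsilon$ of measure $\rho$, and uses

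$$\widetilde O\left(\frac{\Lambda}{\alpha^2}+\Big(\frac{\Lambda}{\alpha}\Big)^{1+d/s}\min\Big\{\frac m\rho,\frac1{\sqrt{\alpha\rho}},\frac1\alpha\Big\}\right)$$

queries per database. We prove a matching lower bound against adaptive estimators. The root-$n$ rate is thus unattainable at a worst-case $\varepsilon$. It does hold outside a vanishing set of $\varepsilon$, with an absolute constant in place of $c_d$, when $s>d$ and $m$ is fixed, or when $s>2d$ and $m$ is polynomial. Neither threshold can be lowered.

## I. Introduction

A differential privacy (DP) guarantee is hard to derive by hand and easy to break in code. It is therefore useful to measure the privacy of a mechanism by running it. The quantity to be measured is the *DP-spectrum*, the least $\delta$ that the mechanism achieves at each $\varepsilon$.

Lu et al. [1] show that this is infeasible over all databases, and they introduce *relative* DP, which checks the $m$ neighboring pairs arising from a given set $\mathcal T$. Their main result, Theorem 6, estimates the resulting parameter $\delta_{\mathcal T}(\varepsilon)$ with a $k$-nearest-neighbor (kNN) classifier. They judge estimators by three criteria.

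*Accuracy.* The stated error is $O(c_d\sqrt{\ln(m/\beta)/n})$ with probability $1-\beta$, where the notation hides a factor $e^\varepsilon$. The proof uses a kNN convergence theorem [2] that holds for $n>n_0$, with $n_0$ depending on the distribution and on the target error $\alpha$. What it establishes is that

$$n\ge\max\{n_0,\ O(c_d^2e^{2\varepsilon}\ln(2m/\beta)/\alpha^2)\}\tag{1}$$

samples per pair suffice. This leaves open how the error decreases with $n$.

*Generality.* Only output densities are assumed. At that generality no uniform finite-sample guarantee is possible [10], so a quantitative theorem needs some regularity.

*Efficiency.* Existing two-sided finite-sample methods [9], [10] use roughly $K/\alpha^2$ samples, where $K$ is an alphabet size or a VC dimension. For $s$-Hölder densities one has $K\approx\alpha^{-d/s}$, so these methods never reach the root-$n$ rate.

### A. Our Contributions

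We show that the cost $K/\alpha^2$ is incurred only at a small set of values of $\varepsilon$, whatever the mechanism. Elsewhere $K$ is multiplied only by $\min\{m/\alpha,\alpha^{-3/2}\}$.

Our main result is the upper bound in the abstract (Theorem 3), together with the matching lower bound (Theorem 1). The estimator runs in polynomial time for fixed $s$ and $d$. It needs no lower bound on the densities, no margin condition and no assumption on the shape of the spectrum. Table I gives the resulting rates.

| Accuracy required at | Optimal error | Root-$n$ threshold |
|---|---|---|
| every $\varepsilon$ | $n^{-s/(2s+d)}$ | never reached |
| most $\varepsilon$, with $m$ fixed | $n^{-1/2}+n^{-s/(s+d)}$ | $s=d$ |
| most $\varepsilon$, with $n^{1/4}\le m\le\mathrm{poly}(n)$ | $n^{-1/2}+n^{-2s/(3s+2d)}$ | $s=2d$ |

TABLE I: Optimal rates, up to logarithmic factors.

The band is valid everywhere, and the user can see where it is narrow. Every interval of length greater than $\rho$ therefore contains an $\varepsilon$ at which $\delta_{\mathcal T}(\varepsilon)$ is certified from both sides to within $\alpha$.

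The upper bound comes from a reduction that accepts any distribution learner (Theorem 2). With no smoothness or density assumption, this reduction also replaces $c_d^2e^{2\varepsilon}$ in (1) by $e^\varepsilon$ (Corollary 1).

The main idea is as follows. A plug-in classifier errs only on outputs whose likelihood ratio is close to $e^\varepsilon$, and the cost of these errors is a second difference of the spectrum. We bound the errors of all $m$ pairs by a single second difference of their upper envelope $\delta_{\mathcal T}$. That envelope is convex in $e^\varepsilon$, so its second differences are small at most points.

We do not determine the exact logarithmic factors, and the band requires known smoothness parameters. The first row of Table I is included for comparison; the contribution is the regime $\rho>0$.

## II. Related Work

**Language-based methods.** Tools such as LightDP [3] verify privacy from source code and do not apply to black boxes.

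**One-sided statistical methods.** StatDP [4], DP-Sniper [5] and recent $f$-DP auditors [6], [7] detect leakage but do not certify its absence. As in [1], [5] and [7], we choose distinguishing sets on one sample and evaluate them on another.

**Two-sided statistical methods.** Askin et al. [8] estimate the trade-off curve consistently. Their confidence regions are asymptotic and contain $c_d$. The works closest to ours are the following two, both for one pair of databases.

- Liu and Oh [9] show that, at a fixed $\varepsilon$ and on a large alphabet of size $K$, the minimax squared error is of order $e^\varepsilon K/(n\ln n)$.
- Shi, Wang and Ma [10] give simultaneous bands at scale $\sqrt{K\ln n/n}$ when the optimal tests lie in, or are approximated by, a class of VC dimension $K$.

For one pair, an alphabet of size $K$ and bounded $\varepsilon$, our band has width $\widetilde O(n^{-1/2}+K/n)$ at most values of $\varepsilon$. At the worst $\varepsilon$, the estimator of [9] remains better by logarithmic factors.

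**Techniques we borrow.** Averaging a classifier's regret over thresholds gives a second-order loss; this is due to Schervish [11] (see also [12]) and underlies Lemma 2(b). Fast rates under an *assumed* margin condition are classical [13], [14]. Our learner combines the comparison sets of Yatracos [15] with barycentric spanners [16]. The lower bound combines moment matching [17], [18] with an Assouad-type argument. The exponent $s/(s+d)$ also occurs in entropy estimation [19].

## III. Preliminaries

### A. Relative Differential Privacy

A query to the mechanism $\mathcal M$ at a database $D$ returns an independent sample of $\mathcal M(D)$. Let $(D_i,D_i')$, $i\le m$, be the ordered neighboring pairs that relative DP for $\mathcal T$ checks. In [1], $m\le|\mathcal T|\ln|\mathcal X|$, where $\mathcal X$ is the set of all databases. Our upper bounds hold for any list of pairs.

Let $P_i,Q_i$ be the laws of $\mathcal M(D_i),\mathcal M(D_i')$, with densities $p_i,q_i$ with respect to a common $\sigma$-finite measure. For $\lambda\ge0$ put

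$$\delta_i(\lambda)=\int(p_i-\lambda q_i)_+=\max_A\,(P_i-\lambda Q_i)(A),\qquad F(\lambda)=\max_i\delta_i(\lambda).$$

The relative DP-spectrum is $\delta_{\mathcal T}(\varepsilon)=F(e^\varepsilon)$. The function $F$ is continuous, convex, nonincreasing and nonnegative, with $F(0)=1$.

We fix $\Lambda\ge1$ and write $\lambda=e^\varepsilon\in[1,\Lambda]$. Sets of $\varepsilon$ are measured by Lebesgue measure. Throughout, $\alpha,\beta\in(0,1)$ and $\rho\in[0,1]$.

### B. Smooth Mechanisms

**Definition 1.** Let $s>0$ and $r=\lceil s\rceil-1$. A mechanism is *$(s,H)$-smooth* if every $\mathcal M(D)$ has a density on $\mathbb R^d$ and the following hold:

- the partial derivatives of the density of order at most $r$ are bounded by $H$;
- those of order $r$ are $(s-r)$-Hölder with constant $H$;
- $\Pr[\|\mathcal M(D)\|_\infty>t]\le He^{-t/H}$ for all $t\ge0$.

A bounded query with Gaussian noise is smooth for every $s$, and one with Laplace noise is smooth for $s=1$. The notation $\widetilde O$ hides constants depending on $s,d,H$ and powers of $\ln(2\Lambda m/(\alpha\beta))$.

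### C. Statistical Tools

Let $\hat P$ be the empirical law of $n$ samples from $P$. We use four standard facts.

- **(T1)** For a fixed set $A$, $\Pr[|\hat P(A)^{1/2}-P(A)^{1/2}|>\tau]\le2e^{-n\tau^2}$. This is Chernoff's bound combined with $\mathrm{KL}(p'\|p)\ge\sum(\sqrt{p'}-\sqrt p)^2$.
- **(T2)** Over the superlevel sets $A$ of a fixed function, $\Pr[\sup_A|\hat P(A)-P(A)|>\tau]\le2e^{-2n\tau^2}$ [20].
- **(T3)** On $K$ points, $\Pr[\mathrm{KL}(\hat P\|P)>t]\le(n+1)^Ke^{-nt}$ [21].
- **(T4)** On $M$ points, a $J$-dimensional linear space of functions $g$ defines at most $(M+1)^J$ sets $\{g>0\}$ [2, Ch. 13].

## IV. Spectrum Estimators: Motivation and Definition

Our definition records at how many values of $\varepsilon$ an estimate may be loose.

**Definition 2.** Fix a class of mechanisms. Each guarantee below must hold with probability at least $1-\beta$ on every mechanism in the class.

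- An *$(\alpha,\beta,\rho)$-estimator* outputs a measurable function $\hat\delta$ with $|\hat\delta-\delta_{\mathcal T}|\le\alpha$ on $[0,\ln\Lambda]$, outside a set of measure at most $\rho$.
- A *certified* $(\alpha,\beta,\rho)$-estimator outputs functions with $\delta^-\le\delta_{\mathcal T}\le\delta^+$ on all of $[0,\ln\Lambda]$, and with $\delta^+-\delta^-\le\alpha$ outside a set of measure at most $\rho$.

The exceptional set may depend on the samples, and it must be empty when $\rho=0$.

The case $\rho=0$ is the requirement of [1, Def. 15], imposed for all $\varepsilon$ simultaneously. Put

$$\mu=\min\{m/\rho,\ (\alpha\rho)^{-1/2},\ 1/\alpha\}\ge1 .$$

Call the pairs *separated* if the $D_i'$ are distinct and none of them equals any $D_j$. One database paired with $m$ neighbors is an example.

**Theorem 1** (Proof in Appendix A)**.** *There are $H_0,c,C>0$, depending only on $s$ and $d$, such that the following holds. Let the pairs be separated, $H\ge H_0$, $\Lambda\ge2$, $\rho\le1/2400$ and $\alpha\ln^2(\Lambda/\alpha)\le c$. Then every $(\alpha,1/4,\rho)$-estimator for $(s,H)$-smooth mechanisms, even an adaptive one, makes at least*

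$$c\,m\left(\frac\Lambda{\alpha^2}+\frac{(\Lambda/\alpha)^{1+d/s}\,\mu}{\ln^C(\Lambda/\alpha)}\right)$$

*queries in expectation on some such mechanism.*

With $\rho=0$, the theorem shows that the rate stated in [1, Thm. 6] cannot hold uniformly at any finite smoothness. An exceptional set is therefore necessary for a root-$n$ guarantee.

## V. Relative DP-Spectrum Estimator

We first analyze one pair of databases. We then treat all of $\mathcal T$, and finally construct a learner for smooth mechanisms.

### A. Estimating $\delta$ for a Pair of Databases

**Definition 3.** A *learner* takes samples from a density $p$ and outputs functions $0\le p^-\le p^+$. The output is *$(\gamma,\kappa)$-accurate*, where $\kappa>0$, if there are functions $u_p,k_p\ge0$ with

$$w_p:=\max(p,p^+)-\min(p,p^-)\le u_p+\sqrt{p\,k_p},\qquad \int u_p\le\gamma,\quad\int k_p\le\kappa .$$

It is *bracketing* if $p^-\le p\le p^+$.

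The learner need not know $u_p$ or $k_p$. Any density estimate $\hat p=p^-=p^+$ with $\int(\sqrt{\hat p}-\sqrt p)^2\le\zeta$ is $(\zeta,4\zeta)$-accurate: take $u_p=(\sqrt{\hat p}-\sqrt p)^2$ and $k_p=4u_p$.

Fix a pair $i$, and drop its index from the densities. Suppose that both learner outputs are $(\gamma,\kappa)$-accurate. Define a classifier, its value, and a computable allowance for what it misses:

$$A_\lambda=\{p^->\lambda q^+\},\qquad v_i(\lambda)=(P-\lambda Q)(A_\lambda),\qquad U_i(\lambda)=\int_{A_\lambda^c}(p^+-\lambda q^-)_+ .$$

For the analysis put

$$g=p-\lambda q,\qquad w=w_p+\lambda w_q,\qquad R_i(\lambda)=\int w\,\mathbf 1[|g|\le w].$$

Let $u=u_p+\Lambda u_q$ and $k=k_p+\Lambda k_q$, which do not depend on $\lambda$. By Cauchy–Schwarz,

$$w\le u+\sqrt{(p+\lambda q)k},\qquad\int u\le2\Lambda\gamma,\qquad\int k\le2\Lambda\kappa.\tag{2}$$

**Lemma 1.** *We have $0\le\delta_i-v_i\le R_i$ and $U_i\le R_i$. If both outputs are bracketing, then $\delta_i\le v_i+U_i$.*

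*Proof.* The three numbers $g$, $g^-=p^--\lambda q^+$ and $g^+=p^+-\lambda q^-$ lie in one interval of length $w$. Where this interval contains $0$, all three have absolute value at most $w$.

The difference $\delta_i-v_i$ is the integral of $|g|$ over the set where exactly one of $g,g^-$ is positive. The quantity $U_i$ is the integral of $g^+$ over $\{g^-\le0<g^+\}$. On both sets the interval contains $0$, which gives both upper bounds.

In the bracketing case $g^-\le g\le g^+$, so $\delta_i-v_i=\int_{A_\lambda^c}g_+\le U_i$. ∎

Write $\Delta_af(\lambda)=f((1-a)\lambda)+f((1+a)\lambda)-2f(\lambda)$.

**Lemma 2.** *For $\lambda\in[1,\Lambda]$ the following hold.*

*(a) For every $a\in(0,\tfrac12]$, $\ R_i\le\tfrac12\Delta_a\delta_i+4\Lambda\gamma+8\Lambda\kappa/a$.*

*(b) $R_i(e^\varepsilon)\le4\Lambda\gamma+30\Lambda\kappa+V_i(\varepsilon)$, where $V_i\ge0$ and $\int V_i\,d\varepsilon\le128\Lambda\kappa$.*

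*Proof.* (a) For $t\ge0$ we have $(g+t)_++(g-t)_+-2g_+=(t-|g|)_+$. Hence

$$\Delta_a\delta_i(\lambda)=\int(a\lambda q-|g|)_+ .$$

By (2), the AM–GM inequality and $p+\lambda q\le2\lambda q+|g|$,

$$2w-|g|\le2u+\frac{4k}a+\frac a4(p+\lambda q)-|g|\le2u+\frac{4k}a+\frac12(a\lambda q-|g|).$$

Since $w\mathbf 1[|g|\le w]\le(2w-|g|)_+$, integration proves (a).

(b) Consider an output point at which $|g|\le w$. If $u\ge\sqrt{(p+\lambda q)k}$, then $w\le2u$. Otherwise $|g|\le w\le2\sqrt{(p+\lambda q)k}$, which forces $|\sqrt p-\sqrt{\lambda q}|\le2\sqrt k$. There are then two cases.

- If $p\le16k$, then $\lambda q\le36k$, so $w\le15k$.
- If $p>16k$, put $t=2\sqrt{k/p}<\frac12$. Then $|\sqrt{\lambda q/p}-1|\le t$, so $w\le4\sqrt{pk}$. For the given output point, this condition confines $\varepsilon$ to an interval of length $2\ln\frac{1+t}{1-t}\le16\sqrt{k/p}$.

Let $V_i$ be the contribution of the last case to $R_i$. Fubini's theorem gives $\int V_i\,d\varepsilon\le64\int k$. Now apply (2). ∎

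The value $v_i$ can be measured on fresh samples, at a cost independent of the output space.

**Lemma 3** (Proof in Appendix B)**.** *Suppose $\lambda Q(A_\lambda)\le9$ for all $\lambda\in[1,\Lambda]$, and let $1\le t\le n/\Lambda$. Let $\hat P,\hat Q$ be the empirical laws of $n$ fresh samples each. With probability at least $1-10e^{-t}$,*

$$\sup_{\lambda\in[1,\Lambda]}|(\hat P-\lambda\hat Q)(A_\lambda)-v_i(\lambda)|\le16\sqrt{\Lambda t/n}.$$

### B. Estimating the Relative DP-Spectrum

Different pairs may be hard at different values of $\varepsilon$, and their exceptional sets could cover the whole range. The next lemma limits the damage. Define

$$E(\rho)=4\Lambda\gamma+160\min\left\{\frac{m\Lambda\kappa}\rho,\ \frac{(\Lambda\kappa)^{2/3}}{\rho^{1/3}},\ (\Lambda\kappa)^{1/2}\right\}.$$

**Lemma 4.** *Suppose all learner outputs are $(\gamma,\kappa)$-accurate and $\Lambda\kappa\le1$. Let $W=\max_i(\delta_i+R_i)-F$. Then $W(e^\varepsilon)\le E(\rho)$ outside a set of measure at most $\rho$, which is empty if $\rho=0$.*

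*Proof.* It suffices to prove the bound separately for each term of the minimum. For every pair, whether or not it attains the maximum,

$$\delta_i(\lambda)+\tfrac12\Delta_a\delta_i(\lambda)=\tfrac12\big[\delta_i((1-a)\lambda)+\delta_i((1+a)\lambda)\big]\le F(\lambda)+\tfrac12\Delta_aF(\lambda).$$

Lemma 2(a) therefore gives

$$W\le\tfrac12\Delta_aF+4\Lambda\gamma+8\Lambda\kappa/a.\tag{3}$$

*Third term.* By monotonicity and convexity, $\Delta_aF(\lambda)\le F((1-a)\lambda)-F(\lambda)\le aF(0)=a$. Taking $a=\frac12\sqrt{\Lambda\kappa}$ in (3) gives $W\le4\Lambda\gamma+17\sqrt{\Lambda\kappa}$ everywhere.

*Second term.* For a bounded monotone function $f$ on $\mathbb R$,

$$\int[f(\varepsilon+c)-f(\varepsilon)]\,d\varepsilon=c\,[f(\infty)-f(-\infty)].$$

Apply this to $f(\varepsilon)=F(e^\varepsilon)$ with $c=\ln(1\pm a)$:

$$\int_{\mathbb R}\Delta_aF(e^\varepsilon)\,d\varepsilon=(1-F(\infty))\ln\frac1{1-a^2}\le2a^2.$$

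The integrand is nonnegative by convexity. By Markov's inequality, $\frac12\Delta_aF\le a^2/\rho$ outside a set of measure $\rho$. Taking $a=\frac12(\rho\Lambda\kappa)^{1/3}$ gives $W\le4\Lambda\gamma+17(\Lambda\kappa)^{2/3}\rho^{-1/3}$ outside that set.

*First term.* By Lemma 2(b), $W\le\max_iR_i\le4\Lambda\gamma+30\Lambda\kappa+\sum_iV_i$. By Markov's inequality, $\sum_iV_i\le128m\Lambda\kappa/\rho$ outside a set of measure $\rho$. ∎

> **Input:** a learner, black-box access to $\mathcal M$, the $m$ pairs, and $n,\Lambda,\beta$.
>
> **Output:** an estimate $\hat\delta$ and a band $[\delta^-,\delta^+]$.
>
> 1. At each database occurring in a pair, draw $n$ training samples and $n$ testing samples. Run the learner on the training samples.
> 2. For each pair form $A_\lambda$ and $U_i(\lambda)$. From the testing samples compute $\hat v_i(\lambda)=(\hat P_i-\lambda\hat Q_i)(A_\lambda)$.
> 3. Set $\sigma=16\sqrt{\Lambda\ln(20m/\beta)/n}$.
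> 4. Output $\hat\delta=\max_i\hat v_i$, $\ \delta^-=\max_i\hat v_i-\sigma$ and $\delta^+=\max_i(\hat v_i+U_i)+\sigma$, each truncated to $[0,1]$. If $\sigma\ge1$, use the band $[0,1]$.

Fig. 1: The relative DP-spectrum estimator.

**Theorem 2.** *Suppose that, at each database, the learner is $(\gamma,\kappa)$-accurate with probability at least $1-\beta/(4m)$. Then with probability at least $1-\beta$, for every $\rho\in[0,1]$, the algorithm of Fig. 1 satisfies*

$$|\hat\delta-\delta_{\mathcal T}|\le\sigma+E(\rho),\qquad\delta^+-\delta^-\le4\sigma+2E(\rho)\tag{4}$$

*outside a set of measure at most $\rho$, which is empty if $\rho=0$. If the learner's successful outputs are also bracketing, then on the same event $\delta^-\le\delta_{\mathcal T}\le\delta^+$ on all of $[0,\ln\Lambda]$.*

*Proof.* We may assume $\sigma<1$. There are at most $2m$ databases, so all learner runs succeed with probability at least $1-\beta/2$. Condition on such training samples.

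We first check the hypothesis of Lemma 3. In the bracketing case $\lambda q\le p$ on $A_\lambda$, so $\lambda Q(A_\lambda)\le1$. For (4) we may assume $\Lambda\gamma\le 1$ and $\Lambda\kappa\le1$, since otherwise $E(\rho)\ge1$. On $A_\lambda$,

$$\lambda q\le p+w\le p+u+\tfrac12(p+\lambda q+k).$$

Hence $\lambda Q(A_\lambda)\le3+2\int u+\int k\le9$.

Apply Lemma 3 with $t=\ln(20m/\beta)$. With probability at least $1-\beta/2$, we have $|\hat v_i-v_i|\le\sigma$ for all $i$ and $\lambda$.

A pair attaining $F(\lambda)$ has $R_i\le W$. Lemma 1 thus gives

$$F-W\le\max_iv_i\le F,\qquad\max_i(v_i+U_i)\le F+W.$$

Lemma 4 now yields (4), and truncation preserves these bounds. In the bracketing case Lemma 1 also gives $F\le\max_i(v_i+U_i)$, which proves coverage. ∎

Our first consequence improves (1) under weaker hypotheses.

**Corollary 1.** *There are an absolute constant $C$ and an estimator with the following property. For every mechanism with outputs in $\mathbb R^d$, and all $\mathcal T,\Lambda,\alpha$, there is an $n_0$, independent of $\beta$, such that*

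$$n\ge\max\{n_0,\ C\Lambda\ln(2m/\beta)/\alpha^2\}$$

*implies $\sup_{0\le\varepsilon\le\ln\Lambda}|\hat\delta-\delta_{\mathcal T}|\le\alpha$ with probability at least $1-\beta$.*

*Proof.* Fix refining finite partitions of $\mathbb R^d$ that generate the Borel sets, the $n$th having at most $\sqrt n$ cells. Replace each output by its cell, and use the empirical law as the learner.

By (T3), this learner is $(\zeta,4\zeta)$-accurate with the required probability, where $\zeta=(\sqrt n\ln(n+1)+\ln(4m/\beta))/n$. Theorem 2 with $\rho=0$ bounds the error for the binned mechanism by $O(\sqrt{\Lambda\ln(2m/\beta)/n})+o(1)$, where the $o(1)$ does not involve $\beta$.

By martingale convergence, the binned densities of $P_i,Q_i$ with respect to $P_i+Q_i$ converge in $L^1$ to the true ones. So the binned spectrum tends to $F$ uniformly on $[1,\Lambda]$. ∎

### C. The Estimator for Smooth Mechanisms

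A certified band needs pointwise brackets that tighten where the density is small. The following lemma supplies them at every order of smoothness.

**Lemma 5** (Proof in Appendix C)**.** *Let a set of $M$ points be partitioned into $K$ blocks. Suppose each block carries a linear space of functions, of dimension at most $J$, that contains the constants. Suppose that on each block the mass function $p$ is pointwise within a known $b$ of a member of that space.*

*Then there is a learner, using $n\ge3$ samples and time $\mathrm{poly}(n,M^J)$, that with probability at least $1-\beta'$ is bracketing and $(\gamma,\kappa)$-accurate, where*

$$\kappa=\frac{400J^2K\,\ln\!\big(2K(M+1)^J/\beta'\big)\ln n}{n},\qquad\gamma=28JbM+\kappa.$$

**Theorem 3** (Main theorem)**.** *Fix $s,d,H$. For all $m,\Lambda,\alpha,\beta,\rho$, there is a certified $(\alpha,\beta,\rho)$-estimator for $(s,H)$-smooth mechanisms that makes*

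$$O\left(\frac{\Lambda\ln(2m/\beta)}{\alpha^2}\right)+\widetilde O\left(\Big(\frac\Lambda\alpha\Big)^{1+d/s}\mu\right)$$

*queries per database. The constant in the first term is absolute. The running time is polynomial in $m$, $\Lambda$, $1/\alpha$ and $\ln(1/\beta)$.*

*For arbitrary mechanisms on an alphabet of size $K$, the same holds with second term $\widetilde O(\Lambda K\mu/\alpha)$, allowing logarithms of $K$ and time polynomial in $K$.*

*Proof.* Choose $B=O(\ln(2/\alpha))$ so that every output law puts mass at most $\alpha/4$ outside $[-B,B)^d$. Map all such outputs to one symbol, which forms its own block. Divide the cube into blocks of side $h$ and each block into cells of side $\eta$, and replace every remaining output by its cell.

This rounding cannot increase $\delta_i$. It decreases $\delta_i$ by at most $\alpha/4+O(\Lambda B^d\eta^{\min(s,1)})$. An inverse-polynomial $\eta$ makes the decrease at most $\alpha/2$, with $M=\mathrm{poly}(\Lambda/\alpha)$ symbols. It therefore suffices to find a band of width $\alpha/2$ for the rounded mechanism and to add $\alpha/2$ to its upper end.

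By Taylor's theorem, the cell masses in a block are within $b=O(h^s\eta^d)$ of a polynomial of degree at most $r$ in the cell's position. Apply Lemma 5 with $J=\binom{r+d}d$ and $\beta'=\beta/(4m)$. Here $bM=O(h^sB^d)$.

Choose $h$ so that $h^sB^d$ is a sufficiently small constant multiple of $\alpha/\Lambda$. Then $112\Lambda JbM\le\alpha/16$, and the number of blocks is $K=\widetilde O((\Lambda/\alpha)^{d/s})$.

The second term of the query bound ensures that, for a small absolute constant $c$,

$$\Lambda\kappa\le c\,\alpha/\mu=c\max\{\alpha\rho/m,\ \alpha^{3/2}\rho^{1/2},\ \alpha^2\}.$$

The minimum in $E(\rho)$ is then at most $\sqrt c\,\alpha$, so $E(\rho)\le\alpha/8$. The first term ensures $\sigma\le\alpha/16$. Theorem 2 now gives the required band.

The functions $\hat v_i$ and $U_i$ are piecewise linear in $\lambda$ with $O(M)$ pieces, so the whole band is computed in polynomial time. For a finite alphabet, use singleton blocks with $J=1$ and $b=0$. ∎

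There are at most $2m$ databases, so Theorems 1 and 3 match up to logarithmic factors. Solving both for $\alpha$ gives the following.

**Corollary 2.** *Fix $s,d$, $H\ge H_0$, $\Lambda\ge2$, $\beta\le1/4$ and $0<\rho\le1/2400$. For $m\le\mathrm{poly}(n)$ separated pairs, the optimal accuracy from $O(mn)$ queries is, up to logarithmic factors,*

$$n^{-1/2}+\min\big\{(m/n)^{s/(s+d)},\ n^{-2s/(3s+2d)}\big\}.$$

Now suppose that $s>d$ and $m$ is fixed, or that $s>2d$ and $m\le\mathrm{poly}(n)$. The second term of Theorem 3 is then negligible, even for $\rho=n^{-c}$ with $c>0$ small. Outside a set of measure $n^{-c}$, the band has width at most

$$C\sqrt{\Lambda\ln(2m/\beta)/n}$$

with $C$ absolute. This holds beyond a sample size that is the same for all mechanisms in the class.

## VI. Distributional Differential Privacy

Theorems 2 and 3 use only sample access to $m$ pairs of distributions. Distributional DP with independent rows, as treated in [1, Sec. VI], compares the laws of $\mathcal M(D)$ under two values of one row. These laws are sampled by drawing $D$ and overwriting that row.

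Smoothness is preserved under such mixtures. Both theorems and Corollary 1 therefore apply in that setting, with $m$ equal to the number of comparisons.

## Appendix A: Proof of the Lower Bound

We divide the pairs into groups, each of which determines $\delta_{\mathcal T}$ on its own window of $\varepsilon$. Each group hides one bit that is expensive to read.

**Claim 1.** *Let $L\ge4$ be even, and put $G_0=1/(6L(L+1))\ge1/(8L^2)$. There are symmetric laws $\pi_0,\pi_1$ on $[-1,1]$ with equal moments of every degree below $L$, such that*

$$G(t)=\mathbb E_{\pi_0}(t-\xi)_+-\mathbb E_{\pi_1}(t-\xi)_+$$

*satisfies $|G|\le G_0$ everywhere and $G\le-G_0/2$ on a set $\mathcal S\subset[-1,1]$ of measure $1/6$.*

*Proof.* Let $Y_b=X_b+2U$. Here $X_b$ is $\mathrm{Bin}(L,\frac12)$ conditioned on having parity $b$, and $U$ is independent and uniform on $\{0,\dots,L\}$. Let $\pi_b$ be the law of $2Y_b/(3L)-1$, which is symmetric because $L$ is even. We have

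$$\mathbb Ez^{Y_0}-\mathbb Ez^{Y_1}=\frac{2^{1-L}(1-z)^L}{L+1}\sum_{l=0}^Lz^{2l}.$$

The zero of order $L$ at $z=1$ gives the equality of moments.

The function $\Gamma(y)=\mathbb E(y-Y_0)_+-\mathbb E(y-Y_1)_+$ is linear between consecutive integers. Multiplying the last display by $z/(1-z)^2$ gives $\sum_j\Gamma(j)z^j$. Hence

$$\Gamma(j)=\frac{(-1)^{j-1}2^{1-L}}{L+1}\sum_{l=0}^L\binom{L-2}{j-1-2l}.$$

The sum is at most $2^{L-3}$, with equality for $L\le j\le2L$. So $|\Gamma|\le1/(4(L+1))$, and on $[L,2L]$ the function $\Gamma$ is a triangle wave of exactly that amplitude. It lies below minus half its amplitude on a quarter of this interval. Rescaling proves the claim. ∎

*Proof of Theorem 1.* Taking $c$ small makes $\Lambda/\alpha$ as large as we need.

**Parameters.** Let $L$ be the least even integer that is at least $\ln(\Lambda/\alpha)$, and set

$$\rho'=\max(\rho,100L^2\alpha),\qquad N=\min\Big\{m,\Big\lfloor\sqrt{\rho'/(100L^2\alpha)}\Big\rfloor\Big\},$$

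$$a=\frac{200\rho'}N,\qquad\theta=\frac{400L^2\alpha}a.$$

Then $N\ge1$, $\rho'\le1/2400$, $3Na\le1/4$ and $\theta\le1/(50N)$. For $1\le j\le N$ put

$$y_j=1-3ja,\qquad\chi=\frac1{24Na},\qquad S_j=2\chi(1-y_j),\qquad I_j=\chi(1-y_j^2).$$

Both $S_j$ and $I_j$ lie in $[0,\frac14]$, and $\theta\le\chi a/2$.

**The densities.** Fix $C^\infty$ densities $f_0,f_1,f_2$, and $C^\infty$ functions $g_l\ge0$ of mass $2^{-l}$ for $l\ge1$, all with disjoint supports in $[0,1]^d$. Let $f_0$ be constant on a cube $Z$ with $\int_Zf_0=\frac12$. Take $g_l$ to be a bump of width of order $l^{-2}$, so that $\sum_l\|g_l\|_{C^{r+1}}<\infty$. For $x\in[0,1]$, a binary expansion of $x$ gives a subsum $g^{(x)}$ of mass $x$.

Let $\nu$ be the largest even integer that is at most $(\Lambda/(L^2\alpha))^{1/s}$. Split $Z$ into $\nu^d$ equal subcubes, and match them into $K=\nu^d/2$ couples. Fix a smooth $\varphi$ with values in $[0,1]$, supported inside the unit cube and equal to $1$ on at least $90\%$ of it.

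For $\xi\in[-1,1]^K$, define $\Phi_\xi$ as follows. It is a rescaled copy of $\xi_l\varphi$ on one subcube of couple $l$, a rescaled copy of $-\xi_l\varphi$ on the other, and $0$ off $Z$. Set

$$p=\theta f_0+\tfrac12f_1+\tfrac14g^{(1)}+(\tfrac14-\theta)f_2,$$

$$q_{j,\xi}=\frac\theta{\Lambda y_j}f_0\,(1+a\Phi_\xi)+\frac{S_j}\Lambda f_1+\tfrac14g^{(1-4I_j)}+c_jf_2 .$$

The normalizing constant $c_j$ exceeds $\frac14$ and does not depend on $\xi$. The perturbation has height $O(L^2\alpha/\Lambda)=O(\nu^{-s})$ at scale $1/\nu$. So all these densities satisfy Definition 1 for some $H_0$ depending only on $s$ and $d$.

**The spectra.** Let $\lambda=\Lambda y$ with $y\in[\frac12,1]$, so that $\lambda\ge1$. Summing over the disjoint supports gives $\int(p-\lambda q_{j,\xi})_+=\ell_j(y)+\psi_{j,\xi}(y)$, where

$$\ell_j(y)=\tfrac12+I_j-S_jy=\tfrac12+\chi\big[(1-y)^2-(y-y_j)^2\big],$$

$$0\le\psi_{j,\xi}(y)=\theta\int f_0\Big(1-\frac y{y_j}(1+a\Phi_\xi)\Big)_+\le2\theta(|y-y_j|+a).$$

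Window $j$ consists of the points $y=y_j/(1+at)$ with $|t|\le1$. It lies in $[\frac12,1]$ and within distance $a$ of $y_j$, so the windows are disjoint.

For $y$ in window $j$ and $j'\ne j$, put $x=|y-y_{j'}|\ge2a$. Then, for every $\xi'$,

$$\ell_j(y)-\ell_{j'}(y)\ge\tfrac34\chi x^2\ge\tfrac32\chi ax\ge3\theta x\ge\psi_{j',\xi'}(y).$$

So on window $j$, every pair of type $j$ dominates every pair of another type. On that window,

$$\psi_{j,\xi}=\frac{\theta a}{1+at}\int f_0\,(t-\Phi_\xi)_+ .$$

**Two priors with different spectra.** Let $\Pi_b$ be $\pi_b^{\otimes K}$ conditioned on the empirical law of $\xi$ being within Wasserstein-1 distance $G_0/20$ of $\pi_b$. That distance has expectation at most $K^{-1/2}$. The conditioning therefore removes probability at most $160L^2/\sqrt K\le1/100$.

Since $\pi_b$ is symmetric, under $\Pi_b$ the integral $\int f_0(t-\Phi_\xi)_+$ is always within $G_0/40$ of

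$$\Psi_b(t)=\tfrac12t_++\tfrac12\int_{[0,1]^d}\mathbb E_{\pi_b}(t-\xi\varphi(z))_+\,dz .$$

For $t\in\mathcal S$, Claim 1 gives

$$\Psi_1(t)-\Psi_0(t)=-\tfrac12\int_{\varphi>0}\varphi\,G(t/\varphi)\ge\tfrac12(0.45-0.1)G_0 .$$

Hence, for $t\in\mathcal S$, every value of $\psi_{j,\xi}$ under $\Pi_1$ exceeds every value under $\Pi_0$ by at least $\frac{\theta a}2\cdot\frac{G_0}8>3\alpha$. Since $|d\varepsilon/dt|\ge a/2$, these $t$ correspond to a set $\mathcal E_j\subset[0,\ln\Lambda]$ of measure at least $a/12$.

**The priors are hard to distinguish.** Take $n\le n_*:=\Lambda K/(\theta a^2)$ samples from $q_{j,\xi}$, first with $\xi\sim\pi_b^{\otimes K}$.

Condition on the samples outside $Z$. For each sample in $Z$, condition also on its couple and on its relative position $z$ within its subcube. The law of these data does not depend on $\xi$. What remains of each sample is a sign recording the subcube, which has mean $a\xi_l\varphi(z)$ in couple $l$.

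Suppose couple $l$ received $n_l$ samples. Expand the two mixture densities of its signs in the Fourier basis of $\{\pm1\}^{n_l}$. Coefficients of degree below $L$ agree, and those of degree $i$ differ by at most $2a^i$. By Parseval, the total variation distance is at most

$$\Big(\sum_{i\ge L}\binom{n_l}ia^{2i}\Big)^{1/2}.$$

A couple has mass at most $\theta/(\Lambda K)$, so $\mathbb E\binom{n_l}ia^{2i}\le1/i!$. The couples are conditionally independent. By Jensen's inequality, the total distance is therefore at most $K\sqrt{2/L!}\le1/100$. After passing to $\Pi_0$ and $\Pi_1$, it is at most $1/20$.

**Combining the groups.** Give every $D_i$ the density $p$. Form $N$ groups, each of $m'=\lfloor m/N\rfloor$ of the databases $D_i'$, and give all other databases the density $p$.

Draw independent fair bits $b_1,\dots,b_N$. Each database in group $j$ receives $q_{j,\xi}$ with an independent $\xi\sim\Pi_0$. If $b_j=1$, one uniformly chosen member of the group uses $\Pi_1$ instead.

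On $\mathcal E_j$, the possible values of $\delta_{\mathcal T}$ under $b_j=0$ and under $b_j=1$ are separated by a known gap of length $3\alpha$. Guess $b_j$ according to the side of the gap's midpoint on which $\hat\delta$ lies for most of $\mathcal E_j$. A wrong guess means that the error exceeds $\alpha$ on a subset of $\mathcal E_j$ of measure at least $a/24$.

When the estimator succeeds, at most $24\rho/a\le N/8$ guesses are therefore wrong. The expected fraction of wrong guesses is at most $\frac14+\frac18=\frac38$.

Suppose the estimator makes at most $T$ queries in expectation on every smooth mechanism. Let $T_j$ be the expected number of queries to group $j$ given $b_j=0$. Then $\sum_jT_j\le2T$.

Couple a run with $b_j=0$ to a run in which $b_j=1$ and member $i$ is chosen. Use the same coins and the same answers from all other databases. Let the first $\lfloor n_*\rfloor$ answers of member $i$ agree with probability at least $19/20$. On that event the runs coincide, unless the first run queries member $i$ more than $n_*$ times.

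Apply Markov's inequality and average over $i$. The output laws given $b_j=0$ and $b_j=1$ are within total variation distance $\frac1{20}+T_j/(m'n_*)$. A guess of $b_j$ errs with probability at least half of one minus this distance. Averaging over $j$,

$$\frac38\ge\frac12\Big(\frac{19}{20}-\frac{2T}{Nm'n_*}\Big),\qquad\text{so}\qquad T\ge\frac{Nm'n_*}{10}\ge\frac{mn_*}{20}.$$

Finally, $n_*=\Lambda KN/(80000L^2\alpha\rho')$, and $K$ is of order $(\Lambda/(L^2\alpha))^{d/s}$. In both cases of the definition of $\rho'$ we have $N/\rho'\ge\mu/(100L^2)$. This proves the second term of the bound.

**The first term.** Use a single group, with $p=\frac12(f_1+f_2)$ and

$$q_b=\frac{x_b}\Lambda f_1+\Big(1-\frac{x_b}\Lambda\Big)f_2,\qquad x_b=\tfrac12-7\alpha b .$$

For $y\in[\frac12,1]$ the spectrum is $\frac12-x_by$. The two spectra thus differ by more than $3\alpha$ on an interval of $\varepsilon$ of length $\ln2$.

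Also $\mathrm{KL}(q_1\|q_0)=O(\alpha^2/\Lambda)$. By Pinsker's inequality, the laws of $n_*=c'\Lambda/\alpha^2$ samples are within distance $1/20$ when $c'$ is small. The preceding argument again gives $T\ge mn_*/20$. ∎

## Appendix B: Proof of the Testing Bound

*Proof of Lemma 3.* The sets $A_\lambda$ are superlevel sets of $p^-/q^+$, with $0/0=0$. By (T2), the $P$-term is uniformly at most $\sqrt{t/n}$, except with probability $2e^{-t}$.

For each $j\ge0$ with $\Lambda_j=2^{-j}\Lambda\ge1$, consider $\lambda\in[\max(1,\Lambda_j/2),\Lambda_j]$. The corresponding sets are contained in the largest of them, $A^*$, and $Q(A^*)\le18/\Lambda_j$. Put $\tau^2=(j+1)t/n$.

Apply (T1) to $A^*$. Then apply (T2) to the samples falling in $A^*$, conditionally on their number. Except with probability $4e^{-(j+1)t}$,

$$|\hat Q(A_\lambda)-Q(A_\lambda)|\le\tau\sqrt{\hat Q(A^*)}+|\hat Q(A^*)-Q(A^*)|\le3\tau\sqrt{Q(A^*)}+2\tau^2 .$$

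Multiply by $\lambda\le\Lambda_j$ and use $\Lambda_j\tau^2\le\Lambda t/n\le1$. The result is at most $15\sqrt{\Lambda t/n}$. The failure probabilities sum to less than $10e^{-t}$. ∎

## Appendix C: Construction of the Bracketing Learner

*Proof of Lemma 5.* For a block $Z$ with function space $\mathcal G$, let $\mathcal A$ be the family of sets $\{g>0\}$ with $g\in\mathcal G$. Put $\tau^2=\ln(2K(M+1)^J/\beta')/n$. By (T1) and (T4), with probability at least $1-\beta'$,

$$|\hat P(A)^{1/2}-P(A)^{1/2}|\le\tau$$

for all such sets in all blocks. We work on this event.

**The learner.** Write $g(A)=\sum_{z\in A}g(z)$. Let $\mathcal C$ be the set of nonnegative $g\in\mathcal G$ satisfying

$$(\hat P(A)^{1/2}-\tau)_+^2\le g(A)\le(\hat P(A)^{1/2}+\tau)^2+2b|Z|\qquad\text{for all }A\in\mathcal A.$$

This is a bounded polytope, since $Z\in\mathcal A$. On $Z$ output

$$p^+(z)=\max_{g\in\mathcal C}g(z),\qquad p^-(z)=\Big(\min_{g\in\mathcal C}g(z)-2b\Big)_+,$$

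or zero if $\mathcal C$ is empty. The family $\mathcal A$ is enumerated from a hyperplane arrangement in dimension at most $J$, and each output value is a linear program. This gives the stated running time.

Adding $b$ to the assumed approximant gives $g^*\in\mathcal G$ with $p\le g^*\le p+2b$. Then $g^*\in\mathcal C$, so the output is bracketing.

**One member of $\mathcal C$.** For $g\in\mathcal C$, $A\in\mathcal A$ and $a\in(0,1]$,

$$|g(A)-g^*(A)|\le4\tau\sqrt{g^*(A)}+4\tau^2+2b|Z|\le a\,g^*(A)+8\tau^2/a+2b|Z|.$$

Apply this to the two sets $\{\pm(g-g^*)-ag^*>0\}$, which belong to $\mathcal A$. Using $g^*\le p+2b$, we obtain

$$\sum_Z(|g-g^*|-ap)_+\le16\tau^2/a+6b|Z|.\tag{5}$$

**All members at once.** Choose $g_1,\dots,g_{J'}\in\mathcal C$, with $J'\le J$, so that the differences $g_l-g^*$ form a basis of the span of $\mathcal C-g^*$ of largest absolute determinant. By Cramer's rule, every element of $\mathcal C-g^*$ has coefficients in $[-1,1]$ in this basis. Hence

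$$w_p=p^+-p^-\le2b+2\sum_l|g_l-g^*|.$$

Apply (5) to each $g_l$ with $a/(2J)$ in place of $a$, and sum over the blocks. For all $a\in(0,1]$,

$$\sum(w_p-ap)_+\le\gamma_0+\kappa_0/a,\qquad\gamma_0=14JbM,\quad\kappa_0=64J^2K\tau^2.\tag{6}$$

**Accuracy.** Let $a_0=\kappa_0/(\kappa_0+\gamma_0)$. Define

$$u_p=(w_p-a_0p)_+,\qquad k_p=\min(w_p,a_0p)^2/p,$$

with $k_p=0$ where $p=0$. Then $w_p=u_p+\sqrt{pk_p}$, and (6) gives $\sum u_p\le2\gamma_0+\kappa_0\le\gamma$.

For $a\le a_0$, the right side of (6) is at most $2\kappa_0/a$. Therefore

$$\sum k_p=2\int_0^{a_0}\sum\big(\min(w_p,a_0p)-ap\big)_+\,da\le2\int_0^1\min\Big(1,\frac{2\kappa_0}a\Big)da\le\frac2n+4\kappa_0\ln n .$$

Since $\kappa_0\ge1/n$ and $n\ge3$, this is at most $6\kappa_0\ln n\le\kappa$. ∎
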